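# On Decode-Forward Rates and Optimal Schedules for Long Lines of Half-Duplex Relays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider decode-forward (DF) with fixed schedules on a phase-fading half-duplex multiple-relay channel. The nodes are equally spaced on a line, the relays have equal powers, and every link is present, with path-loss exponent $\eta\ge2$. We determine the supremum of the DF rates that can be carried over an unlimited distance when the source may be arbitrarily strong. It is approached by letting the relays take turns with a common duty cycle. As a function of the signal-to-noise ratio (SNR), the optimal duty cycle is a complete devil's staircase: it takes each rational value in $(0,1/2]$ on an interval, and it is irrational on a set of Hausdorff dimension $2/(\eta+1)$. The least number of transmit/listen states needed is the denominator of the duty cycle, and no finite number suffices when the duty cycle is irrational. For almost every SNR, we find the leading correction caused by a large but finite source power. Finally, when the source has the same power as the relays, half-duplex operation costs DF on a long line $\eta\log_2\ln\mathrm{SNR}+O(1)$ bits at high SNR.

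**Index Terms**—Decode-forward (DF), devil's staircase, half duplex, multiple-relay channel, scheduling, Sturmian sequence.

## I. Introduction

This paper concerns the half-duplex multiple-relay channel (HD-MRC) with $D$ nodes placed at equal intervals on a line. At each instant, a *state* specifies which relays transmit and which listen. A *schedule* assigns a fraction of the time to each of the $2^{D-2}$ states.

Ong, Motani, and Johnson [1] expressed the DF rate as a maximin over schedules and evaluated it on this line for up to twenty nodes [1, Sec. VI-B]. The full-duplex rate did not depend on the length of the line, whereas the half-duplex rate decreased as nodes were added. We ask what remains at the end of this decrease. *What rate can the relays carry indefinitely, and how complicated must their schedule be?*

One might expect the best schedule to activate every $m$-th relay for some integer $m$. We will see that the answer is much richer. We also separate what the relays can sustain from what the source can launch, by treating the source power as a parameter.

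Our results, all for DF on this line with $\eta\ge2$, are the following.

1. We determine the long-line rate in the limit of a strong source. It is the maximum of an explicit strictly concave function of one variable, the duty cycle (Theorems 1 and 2, Lemma 4).
2. The optimal duty cycle is a complete devil's staircase in the SNR. It is irrational on a set of Hausdorff dimension exactly $2/(\eta+1)$ (Theorem 3).
3. If the optimal duty cycle is $p/q$ in lowest terms, then $q$ states are necessary and sufficient to approach this rate. If it is irrational, no bounded number of states is sufficient (Theorem 4).
4. For almost every SNR, we find the leading correction for a large finite source power, on lines whose length grows at least in proportion to that power. At these SNRs, no finite source power attains the limiting rate (Theorem 5).
5. At high SNR, we find the long-line rate to within $o(1)$ for a strong source, and to within a constant for a source with the relays' power (Theorem 6).

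### A. Related Work

The half-duplex DF rate was derived in [1] and by Rost and Fettweis [2], building on Xie and Kumar [3]. The exact scheduling algorithms of [1] work with exponentially many states, and a faster heuristic was given by Wang et al. [4].

For the cut-set approximation to capacity, Cardone et al. [5] showed that $D-1$ states suffice. Ezzeldin et al. [6] solved that problem in closed form for lines in which each node hears only its predecessor. Lutz et al. [7] treated infinite noiseless cascades of the same kind. Lines with an integer spatial-reuse factor were studied by, among others, Oyman and Laneman [8]. We retain links of every length and optimize over all schedules.

The sequences that turn out to be optimal are known as balanced or Sturmian sequences. Hubbard [9] showed that they minimize convex pair energies at a fixed density. Hajek [10] and Jenkinson [11] proved other extremal properties, and Bousch [12] proved a general convex domination theorem. Lemma 2 below is a form of Bousch's theorem, and we claim no novelty for it. Lemma 3 combines it with Hubbard's convexity argument.

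For lattice gases with convex pair interactions, Bak and Bruinsma [13] and Aubry [14] found a complete devil's staircase in the chemical potential. The exponent $2/(\eta+1)$ appears as a fractal dimension in that setting [15]. Those results do not cover the DF rate, whose logarithm couples all transmitters and in which the SNR enters nonlinearly. The defect counting in Appendix C adapts the Peierls condition of statistical mechanics.

## II. Channel Model

### A. The Equally Spaced Line

Node $i\in\{0,\dots,D-1\}$ is at position $i$. Node $0$ is the source, and node $D-1$ is the destination. We use the phase-fading model of [1], with per-symbol power constraints and equal noise variances. The power gain over distance $k$ is $g(k)=k^{-\eta}$, where $\eta\ge2$. A relay produces SNR $\gamma>0$ at its neighbor, and the source has $Q\ge1$ times the power of a relay. Put
$$\phi(y)=\log_2(1+\gamma y).$$

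In state $x$, we set $x_i=1$ if relay $i$ transmits and $x_i=0$ if it listens. We also set $x_{D-1}=0$. A schedule is a probability distribution on states, fixed in advance. When all nodes decode in their natural order, the DF rate is [1, Theorem 4]
$$R(D,Q)=\max_{\text{schedules}}\ \min_{1\le i\le D-1}E[r_i(x)],\tag{1}$$
where
$$r_i(x)=(1-x_i)\,\phi\Big(Qg(i)+\sum_{k=1}^{i-1}x_k\,g(i-k)\Big).\tag{2}$$

The rate is nondecreasing in $Q$. It is nonincreasing in $D$, since we may delete the last node and let its predecessor always listen.

**Definition 1:** The *long-line rate* is $R_\infty(Q)=\lim_{D\to\infty}R(D,Q)$. The *sustainable rate* is $R^*=\sup_QR_\infty(Q)$.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\gamma$ and $\eta$. Fractions are in lowest terms, $\{t\}$ is the fractional part of $t$, and $\langle\cdot\rangle$ is the average of a periodic sequence. We write
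$$c_n=g(n)-g(n+1)\asymp n^{-\eta-1},\qquad \delta_n=c_{n-1}-c_n\asymp n^{-\eta-2},$$
and $G=\sum_{k\ge1}g(k)=\sum_{n\ge1}nc_n<2$.

For a two-sided binary sequence $x$, let $N_{n,i}=x_{i-1}+\dots+x_{i-n}$ and
$$S_i=\sum_{k\ge1}g(k)x_{i-k}=\sum_{n\ge1}c_nN_{n,i},\qquad \rho_i=(1-x_i)\phi(S_i).\tag{3}$$

### B. Rotation Schedules

The *rotation sequence* of slope $\alpha\in\mathbb R$ and phase $u$ is
$$x_i=\lceil(i+1)\alpha-u\rceil-\lceil i\alpha-u\rceil .$$
For $\alpha=p/q$, there are $q$ such sequences, and they are shifts of one another. For $0\le\alpha\le1$, put $u_i=\{u-i\alpha\}$. Then $x_i=1$ exactly when $u_i<\alpha$, and $N_{n,i}=\lfloor u_i+n\alpha\rfloor$.

**Definition 2:** The *rotation schedule with duty cycle $\alpha$* uses the rotation sequence of slope $\alpha$ with $u$ uniform on $[0,1)$.

If a transmission block is viewed as a circle of length one, relay $i$ transmits during the arc $[i\alpha,(i+1)\alpha)$. Under this schedule, $E[\rho_i]$ equals
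$$J(\alpha)=\int_\alpha^1\phi(\sigma_\alpha(u))\,du,\qquad \sigma_\alpha(u)=\sum_{n\ge1}c_n\lfloor u+n\alpha\rfloor.\tag{4}$$
The function $J$ is continuous by dominated convergence. Let $J^*$ be its maximum on $[0,1]$, and let $\alpha^*$ be a maximizer. Lemma 4 will show that $\alpha^*$ is unique.

We need the following classical fact.

**Lemma 1:** Let $0<\alpha<1$. Suppose that, for every $n$, each block of $n$ letters of a binary word $x$ has a sum differing from $n\alpha$ by less than one. If $\alpha$ is rational, then $x$ is part or all of a rotation sequence of slope $\alpha$. If $\alpha$ is irrational, the same holds for two-sided $x$, apart from countably many aperiodic exceptions.

*Proof:* Define $u_{i+1}=u_i-\alpha+x_i$, normalized so that $\inf_iu_i=0$. Any two $u_i$ differ by less than one, so all $u_i\le1$. If all $u_i<1$, then $u_{i+1}=\{u_i-\alpha\}$, and $x_i=1$ exactly when $u_i<\alpha$. This is always the case for rational $\alpha$, because the infimum is attained. For irrational $\alpha$, an index with $u_i=1$ determines the whole sequence. ∎

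## III. Upper Bound to the DF Rate

### A. The Average Reception Rate

**Lemma 2 (after Bousch [12]):** Let $h(0),h(1),\dots$ be nonnegative, nonincreasing, convex, and summable, and put $Z_i(x)=\sum_{k\ge0}h(k)x_{i-k}$. Let $x$ be a periodic integer sequence of mean $\alpha$, and let $x^*$ be a rotation sequence of slope $\alpha$. Then $\langle\psi(Z(x))\rangle\ge\langle\psi(Z(x^*))\rangle$ for every convex $\psi$.

Appendix A gives a proof, to keep the paper self-contained.

**Lemma 3:** Let $x$ be a periodic binary sequence of mean $\alpha$, and put
$$v_n=\langle(N_n-n\alpha)^2\rangle-\{n\alpha\}(1-\{n\alpha\}).$$
Then $v_n\ge0$, with equality exactly when $|N_{n,i}-n\alpha|<1$ for all $i$. Moreover,
$$\langle\rho\rangle\le J(\alpha)-\frac{\phi'(G)}2\sum_{n\ge2}\delta_nv_n.\tag{5}$$
The same holds for a stationary ergodic sequence, with expectations in place of averages.

*Proof:* The first claim holds because $N_n$ is integer valued with mean $n\alpha$. For $0\le y\le G$,
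$$\phi(y)=\phi'(G)\,y+\int_0^G(-\phi''(\theta))\min\{y,\theta\}\,d\theta .$$

Take $h(0)=2$ and $h(k)=g(k)$ for $k\ge1$. For $0\le\theta\le G$, we have
$$(1-x_i)\min\{S_i,\theta\}=\theta(1-x_i)-(\theta-Z_i)_+ .$$
By Lemma 2, the average of this quantity is at most its value for $x^*$.

For the linear term, we use $g(k)=\sum_{n>k}(n-k)\delta_n$ to obtain
$$\langle(1-x_i)S_i\rangle=\alpha G-\sum_{k\ge1}g(k)\langle x_ix_{i-k}\rangle=\alpha G-\sum_{n\ge2}\delta_n\Big\langle\binom{N_n}2\Big\rangle .$$
This falls short of its value for $x^*$ by $\frac12\sum\delta_nv_n$, which proves (5).

In the ergodic case, repeat a long segment of a typical realization periodically. Averages of continuous functions converge as its length grows, and Fatou's lemma applies to the sum in (5). ∎

### B. The Bound for a Finite Line

**Theorem 1:** For $D\ge3$,
$$R(D,Q)\le J^*+\frac{CQ^{1/\eta}}{D},\qquad R(D,1)\le\frac{D}{D-1}J^*.$$

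*Proof:* The function $\phi$ is increasing and subadditive. However a state is extended to a two-sided sequence, each relay therefore satisfies
$$r_i\le\rho_i+\phi(Qg(i)),\quad\text{and}\quad\sum_{i\ge1}\phi(Qg(i))\le\int_0^\infty\phi(Qt^{-\eta})\,dt=CQ^{1/\eta}.\tag{6}$$
Extend $(x_1,\dots,x_{D-2})$ periodically. Lemma 3 gives $\sum_{i=1}^{D-2}r_i\le(D-2)J^*+CQ^{1/\eta}$. Take expectations, and bound the minimum in (1) by the average.

For $Q=1$, extend $(1,x_1,\dots,x_{D-2},0)$ periodically instead. Then $r_i\le\rho_i$, so $\sum_{i=1}^{D-1}r_i\le DJ^*$. ∎

## IV. Lower Bound to the DF Rate

**Theorem 2:** The rotation schedule with duty cycle $\alpha^*$ achieves at least $J^*-CQ^{1-\eta}$ for every $D$. Consequently,
$$R^*=J^*=\max_{0\le\alpha\le1}J(\alpha).$$

*Proof:* Define
$$\Phi(t)=t^{-\eta}-\frac{\alpha^*}{\eta-1}\,t^{1-\eta}.$$
This function decreases until $t=\eta/\alpha^*$, where it equals $-(\alpha^*/\eta)^\eta/(\eta-1)$, and increases afterwards.

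Extend a state to the indices $k\le0$ by a rotation sequence of slope $\alpha^*$. The argument of $\phi$ in (2) is then $S_i+\beta_i$, where
$$\beta_i=Qg(i)-\sum_{n\ge1}c_{i+n-1}N_{n,1}.$$
Since $|N_{n,1}-n\alpha^*|<1$, the sum is within $g(i)$ of $\alpha^*\sum_{k\ge i}g(k)$. Comparison with an integral gives
$$|\beta_i-Q^{1-\eta}\Phi(i/Q)|\le2i^{-\eta}.\tag{7}$$

We may assume $Q\ge3$, by enlarging $C$. By (7), every node has reception rate at least
$$\int_{\alpha^*}^1\phi\big((\sigma_{\alpha^*}(u)+\beta)_+\big)\,du,\qquad \beta=(Q-2)^{1-\eta}\min_{0<t\le D/(Q-2)}\Phi(t).\tag{8}$$
As $\beta\ge-CQ^{1-\eta}$ and $\phi$ is Lipschitz, the first claim follows. Theorem 1 gives $R_\infty(Q)\le J^*$, and hence the second. ∎

## V. Optimal Schedules for Long Lines

### A. The Optimal Duty Cycle

Fix $t=p/q\in(0,1)$, and let $s_j=\sigma_t(j/q)$ for $0\le j<q$. For $p\le j\le q$, let $n_j\in\{-1,0,\dots,q-2\}$ solve $n_jp\equiv-j\pmod q$. Thus $n_p=-1$, $n_q=0$, and the other $n_j$ are positive. For $l\ge1$, put $E_{j,l}=\sum_{k\ge l}c_{n_j+kq}$.

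**Lemma 4:** The one-sided derivatives of $J$ at $t$ are
$$\begin{aligned}J'_+(t)&=A+q\sum_{l\ge1}\sum_{j=p}^{q-1}\big[\phi(s_j+E_{j+1,l})-\phi(s_j)\big],\\ J'_-(t)&=A+q\sum_{l\ge1}\sum_{j=p}^{q-1}\big[\phi(s_j)-\phi(s_j-E_{j,l})\big],\end{aligned}\tag{9}$$
where $A=-\phi(s_p)+\sum_{j=p+1}^{q-1}n_j[\phi(s_j)-\phi(s_{j-1})]$. With $\kappa(t)=J'_-(t)-J'_+(t)$, we have
$$J(\alpha)=\sum_{t\in\mathbb Q\cap(0,1)}\kappa(t)\big(\min\{\alpha,t\}-\alpha t\big),\qquad\kappa(p/q)\asymp q^{-\eta-1}.\tag{10}$$
The estimate is uniform for $\gamma$ in compact subsets of $(0,\infty)$. In particular, $J$ is strictly concave. These statements also hold with $\phi(y)=y$.

The proof is in Appendix B. It is the corner of $J$ at each rational that makes the optimal duty cycle stay constant over a range of SNRs.

**Theorem 3:** The function $\alpha^*(\gamma)$ has the following properties.

1. It is continuous and nonincreasing, equals $1/2$ on an interval $(0,\gamma_c]$, and tends to $0$ as $\gamma\to\infty$.
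2. It takes each rational value $p/q\in(0,1/2)$ on a closed interval of positive length. For $p/q$ bounded away from zero, this length is $\asymp q^{-\eta-1}$.
3. The set of $\gamma$ at which it is irrational has Hausdorff dimension $2/(\eta+1)$, and hence Lebesgue measure zero.

We call the intervals in parts 1 and 2 *plateaus*.

*Proof:* Fix a rational $t$ and a sign. Formula (9) can be written as
$$J'_\pm(t)=-\phi(s)+\int_s^G\nu(y)\phi'(y)\,dy,$$
where $s$ and $\nu\ge0$ do not depend on $\phi$. For the plus sign, take $s=s_p$. For the minus sign, take $s=s_{p-1}=s_p-E_{p,1}$, and combine $-\phi(s_p)$ with one copy of the term $j=p$, $l=1$.

Let $J_0$ denote (4) with $\phi(y)=y$. Then $\int\nu=s+J'_{0,\pm}(t)$, which is bounded uniformly in $t$ by (10). Also, $s\ge\sigma_t(0)>0$, and $\sigma_t(0)$ is nondecreasing in $t$.

Now consider
$$F(\gamma)=\frac{J'_\pm(t)}{\phi'(s)}=-\int_0^s\frac{1+\gamma s}{1+\gamma y}\,dy+\int_s^G\nu(y)\frac{1+\gamma s}{1+\gamma y}\,dy .$$
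Its derivative is
$$F'(\gamma)=-\int_0^s\frac{s-y}{(1+\gamma y)^2}\,dy-\int_s^G\nu(y)\frac{y-s}{(1+\gamma y)^2}\,dy .$$
So $F$ decreases strictly from $J'_{0,\pm}(t)$ to $-\infty$. Moreover, $-F'\asymp1$ uniformly when $\gamma$ is bounded and $t$ is bounded away from zero.

By computing the overlap of two arcs, we get
$$J_0(\alpha)=\sum_{k\ge1}g(k)\min\{\alpha,1-\alpha,\|k\alpha\|\},$$
where $\|\cdot\|$ is the distance to the nearest integer. Thus $J_0$ is symmetric about $1/2$. By Lemma 4, its one-sided derivatives are positive to the left of $1/2$, and $J'_{0,-}(1/2)>0>J'_{0,+}(1/2)$.

It follows that $J'_+(1/2)<0$ for all $\gamma$, and that $J'_-(1/2)$ has a unique zero $\gamma_c=\gamma_-(1/2)$. For rational $t<1/2$, the derivatives $J'_\pm(t)$ have unique zeros $\gamma_+(t)<\gamma_-(t)$. By concavity, $\alpha^*$ exceeds $t$ before the first zero, equals $t$ between the zeros, and is less than $t$ after the second. So $\alpha^*$ is nonincreasing, and its range is dense in $(0,1/2]$. This proves part 1.

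Fix a rational $t_0\in(0,1/2)$. For $t\in[t_0,1/2]$, all these zeros lie in the compact interval $[\gamma_c,\gamma_-(t_0)]$. On that interval, $|J'_\pm(t)|\asymp|\gamma-\gamma_\pm(t)|$. Evaluate $J'_-(t)$ at $\gamma_+(t)$, and evaluate $J'_+(t')$ at $\gamma_-(t)$ for rational $t'\in[t_0,t)$. By (10),
$$\gamma_-(t)-\gamma_+(t)\asymp\kappa(t)\quad(t<\tfrac12),\qquad\gamma_+(t')-\gamma_-(t)\asymp\sum_{t'<p/q<t}q^{-\eta-1}.\tag{11}$$
This proves part 2.

For the upper bound in part 3, remove from $[\gamma_c,\gamma_-(t_0)]$ the plateaus with $q\le n$, where $n$ is large. At most $n^2$ intervals remain. By (11), their total length is $O(n^{1-\eta})$. Put $\theta=2/(\eta+1)$. By Hölder's inequality, the sum of the $\theta$-th powers of their lengths is $O(n^{2(1-\theta)+(1-\eta)\theta})=O(1)$. Letting $n\to\infty$ and then $t_0\to0$ shows that the dimension is at most $\theta$.

For the lower bound, fix $\tau>2$. Let $\mathcal A$ be the set of $\alpha\in[1/4,1/3]$ with $|\alpha-p/q|\ge aq^{-\tau}$ for all $p/q$. For small $a>0$, it has positive measure.

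Take distinct $\alpha=\alpha^*(\gamma)$ and $\alpha'=\alpha^*(\gamma')$ in $\mathcal A$. Subdivide $[0,1]$ by mediants until one first falls between them. Its two parents enclose both points and are $1/(q_1q_2)$ apart, where $q_1\le q_2$ are their denominators. Hence $aq_1^{-\tau}\le1/(q_1q_2)$, which gives
$$|\alpha-\alpha'|\le\frac1{q_1q_2}\le a^{-1/(\tau-1)}q_2^{-\tau/(\tau-1)}.$$
The mediant has denominator at most $2q_2$, and its plateau lies between $\gamma$ and $\gamma'$. So $|\gamma-\gamma'|\ge q_2^{-\eta-1}/C$, with $C$ depending only on $\eta$.

Thus $\alpha^*$ is Hölder on the preimage of $\mathcal A$, with exponent $\tau/((\tau-1)(\eta+1))$. Since $\mathcal A$ has dimension one, its preimage has dimension at least this exponent. Let $\tau\downarrow2$. ∎

### B. The Number of States

Define $R^*_K$ as in Definition 1, but allow only schedules with at most $K$ states. The states and their probabilities may depend on $D$ and $Q$.

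**Theorem 4:** If $\alpha^*=p/q$, then $R_K^*=R^*$ if and only if $K\ge q$. If $\alpha^*$ is irrational, then $R_K^*<R^*$ for every $K$.

*Proof:* Write $\alpha=\alpha^*$. For $\alpha=p/q$, the rotation schedule has at most $q$ states, so sufficiency follows from Theorem 2.

Suppose that $R_K^*=J^*$. Take $K$-state schedules with rates at least $J^*-o(1)$, letting $Q\to\infty$ and $D/Q\to\infty$. Center each line at its middle node, where the source contribution tends to zero. Pass to a subsequence on which the states and their probabilities converge. We obtain at most $K$ two-sided sequences $x^k$, with probabilities $\mu_k>0$, such that
$$\sum_k\mu_k\rho_i(x^k)\ge J^*\qquad\text{for all }i\in\mathbb Z.\tag{12}$$

The tuples satisfying (12) form a nonempty compact shift-invariant set, which carries an ergodic measure. Apply Lemma 3 to each component. Each must have mean $\alpha$ and all $v_n=0$, and (12) must hold with equality almost surely. A stationary measure gives no mass to an individual aperiodic sequence. By Lemma 1, there is therefore a tuple of rotation sequences attaining equality in (12) for all $i$. Denote their phases by $\omega_k$. If $\alpha=p/q$, choose these to be multiples of $1/q$.

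Let $f$ be the 1-periodic function equal to $0$ on $[0,\alpha)$ and to $\phi(\sigma_\alpha(u))$ on $[\alpha,1)$. Then $\sum_k\mu_kf(\omega_k+v)=J^*$ for all $v\in\alpha\mathbb Z$. This extends to every $v$, by right continuity when $\alpha$ is irrational, and because $f$ is constant on each $[j/q,(j+1)/q)$ otherwise. Taking Fourier coefficients, with $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, gives
$$\hat f(n)\sum_k\mu_k\,\mathrm e(n\omega_k)=0\qquad(n\ne0).$$

The function $f$ is nondecreasing on $[0,1)$ and has a positive jump at $\alpha$. Hence
$$2\pi\sqrt{-1}\,n\hat f(n)=\int_{(0,1)}\big(\mathrm e(-nv)-1\big)\,df(v)$$
has negative real part whenever $n\alpha\notin\mathbb Z$.

If $\alpha$ is irrational or $K<q$, we conclude that $\sum_k\mu_k\mathrm e(\omega_k)^n=0$ for $n=1,\dots,K$. After equal phases are merged, this contradicts the invertibility of a Vandermonde matrix. ∎

### C. A Source of Finite Power

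**Theorem 5:** Let $\gamma$ lie in the interior of a plateau, as almost every $\gamma$ does, and put $\chi=\int_{\alpha^*}^1\phi'(\sigma_{\alpha^*}(u))\,du$. If $Q\to\infty$ and $D/Q\to\lambda\in(0,\infty]$, then
$$R(D,Q)=R^*+\Big(\chi\,\Phi\big(\min\{\lambda,\eta/\alpha^*\}\big)+o(1)\Big)Q^{1-\eta},\tag{13}$$
and the rotation schedule attains this expansion. In particular,
$$R_\infty(Q)=R^*-\Big(\frac{\chi}{\eta-1}\Big(\frac{\alpha^*}{\eta}\Big)^{\eta}+o(1)\Big)Q^{1-\eta},$$
and $R_\infty(Q)<R^*$ for every finite $Q$.

*Proof:* The integral in (8) is $J^*+\chi\beta+O(\beta^2)$, which gives achievability. The converse is in Appendix C. The expansion of $R_\infty$ follows by letting $D$ grow sufficiently fast with $Q$. The strict inequality then follows from monotonicity in $Q$. ∎

**Remark 1:** Node $i$ gains power of order $Qi^{-\eta}$ from the source. It lacks the power, of order $i^{1-\eta}$, that an infinite line of earlier relays would have supplied. The shortfall is greatest near $i=\eta Q/\alpha^*$. Theorem 5 shows that, to leading order, no rescheduling can use the surplus of other nodes to repair it.

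### D. High SNR

Let $\zeta(\eta,v)=\sum_{j\ge0}(j+v)^{-\eta}$, and put
$$\Lambda(\gamma)=\log_2\gamma-\eta\log_2\frac{\ln\gamma}{\eta},\qquad B_\eta=\int_0^1\log_2\big(v^\eta\zeta(\eta,v)\big)\,dv .$$
Since $1<v^\eta\zeta(\eta,v)\le G$ on $(0,1]$, we have $0<B_\eta<1$.

**Theorem 6:** As $\gamma\to\infty$, we have $\alpha^*\sim\eta/\ln\gamma$ and $R^*=\Lambda(\gamma)+B_\eta+o(1)$. For a source with the relays' power,
$$\Lambda(\gamma)-o(1)\le R_\infty(1)\le\Lambda(\gamma)+B_\eta+o(1).$$

*Proof:* Summation by parts gives $\sigma_\alpha(u)=\sum_{j\ge1}g(\lceil(j-u)/\alpha\rceil)$. Hence
$$\alpha^\eta\zeta(\eta,1-u+\alpha)\le\sigma_\alpha(u)\le\alpha^\eta\zeta(\eta,1-u).$$
Let $I(\alpha)=\int_\alpha^1\log_2\zeta(\eta,v)\,dv$, so that $I(0)=B_\eta+\eta\log_2e$. Then
$$(1-\alpha)\log_2(\gamma\alpha^\eta)+I(\alpha)\le J(\alpha)\le(1-\alpha)\log_2(1+\gamma\alpha^\eta)+I(0).$$
For each fixed $a>0$, it follows that
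$$J(a/\ln\gamma)-\log_2\gamma+\eta\log_2\ln\gamma\longrightarrow\eta\log_2a-a\log_2e+I(0).$$
The left side is concave in $a$, and the limit has a unique maximum at $a=\eta$. So the maximizers and the maxima converge, which proves the first two claims.

For $Q=1$, use the rotation schedule with $\alpha=\eta/\ln\gamma$. In the two-sided sequence, a listener at phase $u$ has an upstream transmitter within distance $(1-u+\alpha)/\alpha$. If that transmitter has index at most zero, the source is at least as close. Every reception rate is therefore at least
$$\int_\alpha^1\log_2(\gamma\alpha^\eta v^{-\eta})\,dv=\Lambda(\gamma)+o(1).$$
The upper bound follows from $R_\infty(1)\le R^*$. ∎

**Remark 2:** For $Q=1$, the full-duplex DF rate is $\log_2(1+\gamma)$ at every length. The half-duplex loss on a long line is therefore $\eta\log_2\ln\gamma+O(1)$ bits as $\gamma\to\infty$.

## VI. Numerical Computations

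The values in this section are illustrations and are not used in any proof. Take $\eta=2$. Solving $J'_-(1/2)=0$ gives $\gamma_c\approx4.30$, so alternation between odd and even relays attains the sustainable rate up to about $6.3$ dB. The constant in Theorem 6 is $B_2\approx0.32$.

The unit-spacing example of [1, Sec. VI-B] has $\gamma=10$. There, (4) gives the following values.

| $\alpha$ | $1/3$ | $3/8$ | $2/5$ | $1/2$ |
|---|---|---|---|---|
| $J(\alpha)$ | 1.9166 | 1.9217 | 1.9207 | 1.8687 |

By concavity, $1/3<\alpha^*<2/5$ and $1.921<R^*<1.925$ bits per channel use. Every fraction in this interval has denominator at least eight. Thus at least eight states are needed to approach $R^*$, although three come very close.

## VII. Reflections

On a long line with a strong source, the exponentially large DF scheduling problem reduces to the choice of one duty cycle. Each relay switches on once per block, at the moment its predecessor switches off. The arithmetic of the duty cycle then decides how many states the network needs.

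Our results concern DF with fixed schedules and the natural decoding order, and they do not determine the capacity. Nor have we found the exact value of $R_\infty(Q)$ at a fixed source power. For $Q=1$, we know it to within $B_\eta+o(1)$ at high SNR, and we know that it is strictly below $R^*$ at almost every SNR.

## Appendix A: Proof of Lemma 2

We use induction on the period $N$. Subtracting an integer from $x$ and $x^*$ only translates $Z$, so assume $0\le\alpha<1$. If $\alpha=0$, which covers $N=1$, Jensen's inequality applies. Otherwise, put $M=\alpha N$, so that $1\le M<N$.

Let $H$ be an integer sequence with $H_i-H_{i-1}=x_i$. With the nonincreasing weights $a_n=h(n-1)-h(n)$,
$$Z_i=\sum_{n\ge1}a_n(H_i-H_{i-n}).$$
For $x^*$, we may take $H_i^*=\lfloor i\alpha\rfloor$. Its values $Z_i^*$ lie within $h(0)$ of one another.

The means of $Z$ and $Z^*$ agree, so it suffices to treat $\psi(z)=(z-\theta)_+$. For $\theta\le\min Z^*$, Jensen's inequality applies again. We may therefore assume that $Z_i^*\le\theta+h(0)$ for all $i$.

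*Step 1.* Add an integer to $H$ so that $H\ge H^*$. Whenever $Z_i>\theta+h(0)$, lower $H$ by one on $i+N\mathbb Z$. Then $Z_i$ falls by at most $h(0)$ and stays above $\theta$. The other values in a period rise by the same total amount. So $\langle(Z-\theta)_+\rangle$ does not increase.

If $H\ge H^*$ and $H_i=H_i^*$, then $Z_i\le Z_i^*$, and no move is made at $i$. Hence $H\ge H^*$ persists, and the process terminates. We may thus assume that $Z_i\le\theta+h(0)$ for all $i$.

*Step 2.* Let $\ell_j=\#\{i:H_i=j\}$. This sequence has period $M$ and mean $1/\alpha$. For $m\ge0$, put
$$T_{j,m}=\sum_{k\ge0}h(m+\ell_{j-1}+\dots+\ell_{j-k}).$$
Call $i$ a *record* if $H_i\ge H_k$ for all $k<i$. If $i$ is the $(m+1)$-th record at level $j$, the monotonicity of $a_n$ gives
$$Z_i=\sum_{l\le j}\sum_{n\ge1}a_n\mathbf 1[H_{i-n}<l]\ge\sum_{l\le j}h\big(\#\{k<i:H_k\ge l\}\big)\ge T_{j,m}.$$

Suppose that level $j$ has $v\ge0$ records. At the first $i$ with $H_i>j$, the same calculation gives $Z_i\ge h(0)+T_{j,v}$. By Step 1, $T_{j,m}\le\theta$ for all $m\ge v$. Summing over $M$ consecutive levels yields
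$$N\langle(Z-\theta)_+\rangle\ge M\sum_{m\ge0}\langle(T_{\cdot,m}-\theta)_+\rangle.\tag{14}$$
Equality holds for $H^*$, since every index is then a record and $Z_i=T_{j,m}$.

*Step 3.* Let $t_k=\lfloor k/\alpha\rfloor$. Bound the $k$-th term of $T_{j,m}$ from below by the affine function that agrees with $h(m+\cdot)$ at $t_k$ and $t_k+1$. This gives
$$T_{j,m}\ge b_m-\sum_{k\ge1}a_{m+t_k+1}(\ell_{j-1}+\dots+\ell_{j-k}),$$
where $b_m$ is finite and independent of $\ell$. Equality holds for $\ell_j^*=\lceil(j+1)/\alpha\rceil-\lceil j/\alpha\rceil$. This is the level sequence of $H^*$, and it is a rotation sequence.

The new weights $a_{m+t_k+1}$ are nonincreasing in $k$ and have a finite first moment. So the last sum is a filter of the kind in the lemma. Apply the induction hypothesis to $\ell$, with the convex function $z\mapsto(b_m-z-\theta)_+$. Each term on the right of (14) is then at least its value for $H^*$. ∎

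## Appendix B: Proof of Lemma 4

First replace $c_n$ by $(c_n-c_K)_+$ for a large $K$. This sequence is nonincreasing and finitely supported. Neither its terms nor its successive differences exceed the original ones.

The integrand of (4) is now constant on the cells cut out by finitely many lines $u+n\alpha\in\mathbb Z$. So $J$ is continuous and piecewise linear, its corners are rational, and $J(0)=J(1)=0$. Any such function has the representation in (10).

### A. The Derivatives

For small $\epsilon>0$, the functions $\sigma_{t\pm\epsilon}$ differ from $\sigma_t$ only near the points $j/q$. There,
$$\sigma_{t+\epsilon}\Big(\frac jq-\tau\epsilon\Big)=s_{j-1}+\sum_{n\ge\tau}c_n,\qquad\sigma_{t-\epsilon}\Big(\frac jq+\tau\epsilon\Big)=s_j-\sum_{n>\tau}c_n,$$
where both sums run over positive $n\equiv n_j\pmod q$.

Let $\tau$ increase from zero. For $p<j\le q$, the first expression equals $s_j$ for a length $n_j$, which is zero when $j=q$. It then equals $s_{j-1}+E_{j,l}$, for $l=1,2,\dots$, on successive intervals of length $q$. Raising the lower limit of integration removes $\epsilon\phi(s_p)$. This gives $J'_+$.

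For $p<j<q$, the second expression equals $s_{j-1}$ for a length $n_j$. It then equals $s_j-E_{j,l}$ on successive intervals of length $q$. For $j=p$, the integration begins at $\tau=-1$, and the values on successive intervals of length $q$ are $s_p-E_{p,l}$. Measuring these against $s_p$ leaves an extra term $\epsilon\phi(s_p)$. This gives $J'_-$.

### B. The Size of a Corner

By (9), $\kappa(t)=q\sum_{l\ge1}U_l$, where we suppress $l$ in $E_{j,l}$ and write
$$U_l=\sum_{j=p}^{q-1}\big[2\phi(s_j)-\phi(s_j-E_j)-\phi(s_j+E_{j+1})\big].$$
All arguments of $\phi$ lie in $[0,G]$, and $E_p$ is the largest $E_j$. Concavity and Taylor's theorem give $L_l\le U_l\le L_l+CqE_p^2$, where
$$\begin{aligned}L_l&=\sum_{j=p}^{q-1}\phi'(s_j)(E_j-E_{j+1})\\&=\phi'(s_{q-1})(E_p-E_q)+\sum_{j=p+1}^{q-1}\big[\phi'(s_{j-1})-\phi'(s_j)\big](E_p-E_j).\end{aligned}\tag{15}$$
Every term in the last line is nonnegative. We also have
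$$E_p\le Cq^{-\eta-1}l^{-\eta},\qquad E_p-E_j\le C(n_j+1)q^{-\eta-2}l^{-\eta-1},$$
and
$$\sum_{j=p+1}^{q-1}(n_j+1)(s_j-s_{j-1})\le2\sum_nnc_n\le2G.$$
Hence $U_l\le Cq^{-\eta-2}l^{-\eta-1}+Cq^{-2\eta-1}l^{-2\eta}$. It follows that $0\le\kappa(t)\le Cq^{-\eta-1}$, uniformly in $K$.

This bound is summable over the rationals in $(0,1)$. Let $K\to\infty$. By dominated convergence, the representation in (10) and its one-sided derivatives pass to the limit. So does (9), since $\sum_lE_{j,l}<\infty$.

Finally, for the original weights, (15) with $l=1$ gives
$$\kappa(t)\ge q\,\phi'(G)\,\delta_q\ge q^{-\eta-1}/C.$$
We have used only that $\phi(0)=0$ and that $\phi$ is concave and $C^2$, with $\phi'>0$, on $[0,G]$. This gives the uniformity in $\gamma$ and the case $\phi(y)=y$. ∎

## Appendix C: Proof of the Converse in Theorem 5

Let $\alpha^*=p/q$, and let $\mathcal Y$ be the set of the $q$ rotation sequences of this slope. For a two-sided binary sequence $x$, call $i$ a *defect*, and put $d_i=1$, if $x$ agrees on $(i-q,i]$ with no member of $\mathcal Y$. Otherwise, put $d_i=0$, and let $y^i$ be the member with which it agrees. At a defect, choose $y^i\in\mathcal Y$ arbitrarily.

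If $d_i=d_{i+1}=0$, then $y^i=y^{i+1}$. Indeed, these sequences share $q-1$ consecutive letters and have $p$ ones per period.

### A. Each Defect Has a Fixed Cost

Let $x$ be periodic with mean $\alpha$. By Lemma 1, the window of a defect contains a block of some length $2\le n\le q$ whose sum is neither $\lfloor n\alpha^*\rfloor$ nor $\lceil n\alpha^*\rceil$. Therefore,
$$\langle d\rangle\le q\sum_{n=2}^q\big\langle(N_n-\lfloor n\alpha^*\rfloor)(N_n-\lceil n\alpha^*\rceil)\big\rangle\le q\sum_{n=2}^qv_n+C|\alpha-\alpha^*|.$$
The last step holds because each average differs from $v_n$ by a Lipschitz function of $\alpha$ that vanishes at $\alpha^*$.

In the interior of a plateau, $J'_-(\alpha^*)>0>J'_+(\alpha^*)$. So $J^*-J(\alpha)\ge|\alpha-\alpha^*|/C$. Together with (5), this gives a constant $\Delta>0$ such that every periodic $x$ satisfies
$$\langle\rho\rangle+\Delta\langle d\rangle\le J^*.\tag{16}$$

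### B. Defects Control the Received Power

For any $x$ and $j\le a$, we claim that
$$\Big|\sum_{k=j}^a(x_k-y_k^a)\Big|\le2q\sum_{k=j}^ad_k .$$
If $[j,a]$ contains no defect, both sides vanish. Otherwise, cut it from the right into blocks of length $q$ and a remainder. A block that does not end at a defect contributes zero. Each other block, and the remainder, contributes at most $q$.

Multiplying by $c_{i-j}$ and summing over $j\le a$ gives, for $i>a$,
$$\Big|\sum_{k\le a}(x_k-y_k^a)g(i-k)\Big|\le2q\sum_{k\le a}d_k\,g(i-k).\tag{17}$$
The sum of the right side over $i>a$ is at most $Ce_a$, where
$$e_a=\sum_{k\le a}d_k(a+1-k)^{1-\eta}.$$

### C. An Inequality for Intervals

For $y\in\mathcal Y$, let $V_i(y)$ be the $q$-periodic sequence of mean zero with $V_i(y)-V_{i-1}(y)=\rho_i(y)-J^*$. Suppose that $x$ has no defects at indices $k\le0$. We claim that, for $a<b$,
$$\sum_{i=a+1}^b(\rho_i-J^*+\Delta d_i)\le V_b(y^b)-V_a(y^a)+C(e_a+e_b).\tag{18}$$

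Let $x'$ equal $y^a$ on $(-\infty,a]$, equal $x$ on $(a,b]$, and equal $y^b$ on $(b,\infty)$. By (17) at $a$ and at $b$,
$$\sum_{i=a+1}^b|S_i(x')-S_i(x)|+\sum_{i>b}|S_i(x')-S_i(y^b)|\le C(e_a+e_b).$$

There are arbitrarily large $L$ with $y^b_{b+L+k}=y^a_{a+k}$ for all $k$. For such an $L$, let $x''$ be the periodic repetition of the part of $x'$ on $(a,b+L]$. Then $x''=x'$ on $(a-L,b+L]$.

Within the period $(a,b+L]$, the defects of $x''$ lie in $(a,b+q)$. Applying (17) to $x''$ at $a$ therefore gives
$$\sum_{i=a+1}^{b+L}|S_i(x'')-S_i(x')|\le2q(b-a+q)\sum_{k>L-q}g(k),$$
which tends to zero as $L\to\infty$. The defect indicators of $x''$ and $x$ differ at no more than $qd_a\le qe_a$ indices in $(a,b]$. Also,
$$\sum_{i=b+1}^{b+L}(\rho_i(y^b)-J^*)=V_a(y^a)-V_b(y^b).$$
Apply (16) to $x''$, substitute these estimates, and let $L\to\infty$. This proves (18).

### D. A Weighted Sum of Reception Rates

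Fix $0<\epsilon<t$ with $t+2\epsilon<\lambda$. Constants may now depend on $t$ and $\epsilon$. Put $i_0=\lfloor tQ\rfloor$, $M=\lfloor\epsilon Q\rfloor$, and $n=i_0+M+q$. For large $Q$, we have $n\le D-2$.

Take any state. Extend it to the left by a member of $\mathcal Y$, and to the right arbitrarily. Let $\mathcal N=\sum_{k=1}^nd_k$.

The sum $\sum_{j=0}^{q-1}V_{a+j}(y^{a+j})$ is bounded, and it vanishes unless $[a,a+q)$ contains a defect. Adding $q$ shifted copies of (18) thus gives, for $0\le a<b\le n-q$,
$$\sum_{j=0}^{q-1}\sum_{i=a+j+1}^{b+j}(\rho_i-J^*+\Delta d_i)\le C\sum_{k=1}^nd_k\big[(1+|a-k|)^{1-\eta}+(1+|b-k|)^{1-\eta}\big].\tag{19}$$

Define the weights
$$w_i=\sum_{m=1}^M(M-m)^\eta\sum_{j=0}^{q-1}\mathbf 1[i_0-m+j<i\le i_0+m+j].$$
Their total is $W\asymp Q^{\eta+2}$. With $z_k=(M-|k-i_0|)_+$, the terms with $j=0$ give $w_k\ge(z_k-1)_+^{\eta+1}/(\eta+1)$.

Sum (19) over $(a,b)=(i_0-m,i_0+m)$ with weights $(M-m)^\eta$. Since $z_a\le z_k+|a-k|$ and $\eta\ge2$, the coefficient of $d_k$ on the right is at most
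$$C\sum_{a=0}^nz_a^\eta(1+|a-k|)^{1-\eta}\le C(z_k^\eta\ln Q+Q^2)\le\Delta w_k+C'Q^2 .$$
For the last step, $\Delta w_k$ dominates the first term when $z_k$ exceeds a suitable multiple of $\ln Q$. Otherwise, that term is $O(Q^2)$. We obtain
$$\sum_iw_i(\rho_i-J^*)\le CQ^2\mathcal N.\tag{20}$$

Next, put $\chi_i=(1-x_i)\phi'(S_i)$. For any interval $I\subseteq[1,n]$,
$$\Big|\sum_{i\in I}\chi_i-\chi|I|\Big|\le C(1+\mathcal N).$$
To see this, cut $I$ into blocks $(a,a+q]$ and a remainder. At most $2\mathcal N$ blocks have a defect in $[a,a+q]$. On each other block, $x=y^a$, and by (17) the sum of the $\chi_i$ is within $C\sum_{k\le a}d_kg(a+1-k)$ of $q\chi$. These errors total $O(\mathcal N)$. Consequently,
$$\Big|\sum_iw_i\chi_i-\chi W\Big|\le CQ^{\eta+1}(1+\mathcal N).\tag{21}$$

By (7), on the support of $w$ we have $\beta_i\le\bar\beta$, where $\bar\beta$ does not depend on the state and
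$$\bar\beta=\Big(\max_{|t'-t|\le\epsilon}\Phi(t')+o(1)\Big)Q^{1-\eta}.$$
Concavity of $\phi$ gives $r_i\le\rho_i+\bar\beta\chi_i$ there. By (20) and (21),
$$\sum_iw_i(r_i-J^*)\le\chi\bar\beta W+C_1Q^2(1+\mathcal N).\tag{22}$$

To remove $\mathcal N$, apply (18) with $a=0$ and $b=n$. Here $e_0=0$ and $e_n=O(\ln Q)$. Together with (6), this gives
$$\sum_{i=1}^n(r_i-J^*)\le-\Delta\mathcal N+C\sqrt Q .$$
Multiply by $C_1Q^2/\Delta$ and add to (22). Every state then satisfies
$$\sum_{i=1}^n\Big(w_i+\frac{C_1Q^2}{\Delta}\Big)(r_i-J^*)\le\chi\bar\beta W+O(Q^{5/2}).$$

The total weight is $W+O(Q^3)=(1+o(1))W$. Take expectations under any schedule, and bound the minimum in (1) by this weighted average. We get
$$R(D,Q)\le J^*+\chi\bar\beta+o(Q^{1-\eta}).$$
Letting $\epsilon\to0$ and taking the infimum over $0<t<\lambda$ proves the upper bound in (13). ∎
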